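# Minimax Errors of Pure Differential Privacy for Functional Summaries, with and without Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Independent Component Laplace Process (ICLP) mechanism of Lin and Reimherr releases a functional summary under pure differential privacy by adding Laplace noise along the eigenfunctions of a kernel. We determine how much any mechanism can improve on it when sensitivity is measured in a reproducing kernel Hilbert space. For every spectrum and sample size, we find three minimax errors up to constant factors: for a mean released with additive noise, for a mean released by any mechanism, and, at a fixed privacy budget, for the hardest summary of the same sensitivity. For the first-order Sobolev space they are $(\log n)/n$, $\sqrt{\log n}/n$ and $\sqrt{\log n\log\log n}/n$. A well-tuned ICLP is always within a factor $O(\sqrt{\log n})$ of optimal, and this factor is attained. Any mechanism achieves error $O(1/n)$ for the mean only if the ICLP does.

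**Keywords:** Differential Privacy, Functional Data Analysis, Reproducing Kernel Hilbert Space, Minimax Lower Bounds.

## 1. Introduction

Differential privacy (DP; Dwork et al., 2006) is the standard formal guarantee for publishing statistics of sensitive data. Many such statistics are functions, including mean curves, density estimates and fitted regressions. The effect of one record on them is often bounded in the norm of a reproducing kernel Hilbert space (RKHS).

Suppose the kernel has eigenvalues $a_1^2\ge a_2^2\ge\cdots$. Gaussian process noise gives $(\epsilon,\delta)$-DP with error proportional to $(\sum_k a_k^2)^{1/2}/n$ (Hall et al., 2013; Mirshani et al., 2019). No elliptical noise gives pure DP in infinite dimensions (Reimherr and Awan, 2019). Lin and Reimherr (2024) obtained pure DP with independent Laplace components. With the best choice of noise covariance, their mechanism has error of order $\sum_k a_k/(n\epsilon)$.

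Their impossibility theorem concerns only the ICLP, so it leaves open whether another mechanism could do better. The test case is $a_k=1/k$, which lies on the boundary of their assumptions. There a truncated ICLP has error $(\log n)/n$, while the classical volume lower bound is $1/n$. We show that neither is the minimax rate.

### 1.1 Our Contributions

Let $m=\lfloor n\epsilon\rfloor$.

1. For additive noise, the minimax error of the mean is of order $m^{-1}\sum_{k\le m}a_k$, and a truncated ICLP attains it (Theorem 6).

2. Over all mechanisms, the minimax error of the mean is of order
$$\frac1m\sum_{k\le\log(em)}a_k+\frac1m\Big(\sum_{k\le m}ka_k^2\Big)^{1/2}$$
(Theorem 7). Thus the ICLP's sum is unavoidable for the first $\log m$ components. Beyond them, dyadic blocks of components do not compete for the privacy budget.

3. For general summaries, the components compete within windows $[k,\,k\log(em/k)]$, and we prove matching bounds for fixed $\epsilon$ (Theorem 8). Nonlinear summaries can therefore be harder than every mean of the same sensitivity, by an unbounded factor.

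4. One release of a mean is rate-optimal for all truncation levels between $\log m$ and $m$ at once (Corollary 11).

### 1.2 Related Works

Hardt and Talwar (2010) introduced volume lower bounds and the $K$-norm mechanism. Their work, Bhaskara et al. (2012) and Nikolov et al. (2013) determine the optimal error for linear queries up to polylogarithmic factors. For an ellipsoid, the volume bound has order $\max_k ka_k/m$, and our results concern the gap it leaves.

Sharp rates are known for worst-case query families in suitable regimes (Nikolov, 2023; Fitzsimons, 2026; Zou, 2026) and for covariance matrices (d'Orsi et al., 2026). In those problems a packing argument gives the matching lower bound. De (2012) separated counting queries from general queries by using a small data universe. Our separation puts no restriction on the universe.

Several of our tools have antecedents.

- The discounted envelope of likelihoods, and the grouping of distances at scale $1/\epsilon$, are taken from Fitzsimons (2026), whose construction parallels the extension theorem of Borgs et al. (2018). His analysis depends on the size of the universe. Ours avoids this by testing stability under deletions, in the spirit of down sensitivity (Raskhodnikova and Smith, 2016).
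- The averaging over histograms in Theorem 4 is a finite-sample form of the reduction to data-independent noise in Bhaskara et al. (2012).
- Theorem 5 uses set designs (Nisan and Wigderson, 1994) and replicated storage with majority decoding (Upfal and Wigderson, 1987).

### 1.3 Notations and Organization

We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$, and $x\asymp y$ if also $y\lesssim x$. The Euclidean norm is $|\cdot|$, its unit ball in $\mathbb R^d$ is $\mathbb B^d$, and $\|A\|$ is the operator norm. We put $[n]=\{1,\dots,n\}$. Logarithms are natural.

Section 2 defines the problem. Section 3 presents the mechanism and the lower-bound tools. Section 4 gives the minimax errors and their consequences, and Section 5 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Functional Summaries and Spaces

Let $\mathbb H$ be a real separable Hilbert space with orthonormal basis $\{\phi_k\}$. Fix $a_1\ge a_2\ge\dots>0$ and let $A\phi_k=a_k\phi_k$. The RKHS, or Cameron–Martin, norm of $K=A^2$ is
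$$\|h\|_K^2=\sum_k\langle h,\phi_k\rangle^2/a_k^2 .$$

Datasets are elements of $\mathcal X^n$, with Hamming distance $d_H$. Two datasets are adjacent if their distance is at most one. A summary $f:\mathcal X^n\to\mathbb H$ is *admissible* if
$$\|f_D-f_{D'}\|_K\le 2/n\quad\text{for all adjacent }D,D'.$$

By *the mean* we refer to the sample mean $\bar X$ on $\mathcal X=\{x:\|x\|_K\le1\}$, which is admissible. Up to scaling, admissibility with $K=C^\eta$ is also the bound that Lin and Reimherr (2024, Section 4.3) use for density estimators and regularized risk minimizers.

### 2.2 Differential Privacy

**Definition 1.** A mechanism assigns a random output $\tilde f_D$ to each dataset. It is $\epsilon$-DP if $P(\tilde f_D\in U)\le e^\epsilon P(\tilde f_{D'}\in U)$ for all adjacent $D,D'$ and all Borel sets $U$. Its error for a summary $f$ is $\sup_D(\mathrm E\|\tilde f_D-f_D\|_{\mathbb H}^2)^{1/2}$.

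Let $R^{\rm mean}$ be the infimum of the errors of $\epsilon$-DP mechanisms for the mean. Let $R^{\rm all}$ be the supremum of the corresponding infimum over all record spaces and all admissible summaries.

Throughout, $0<\epsilon\le1$ and $m=\lfloor n\epsilon\rfloor\ge1$, so that $m\le n\epsilon\le2m$. We abbreviate
$$T(I)=\sum_{k\in I}a_k,\qquad \Lambda=\Big(\sum_{k\le m}ka_k^2\Big)^{1/2},\qquad L=\lfloor\log(em)\rfloor .$$

### 2.3 Additive Noise Mechanisms

We call a mechanism for the mean *additive* if it has the form $\hat f_D+Z$, where the law of $Z$ does not depend on $D$ and one of the following holds:

- $\hat f_D$ is any deterministic statistic and the finite-dimensional projections of $Z$ are log-concave;
- $\hat f_D$ is an affine function of $\bar X$ and $Z$ is arbitrary.

This class contains the $K$-norm mechanisms and the ICLP mechanism with any covariance and any regularization. Let $R^{\rm add}$ be the infimum of the errors of additive $\epsilon$-DP mechanisms.

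## 3. The Envelope Mechanism and Its Limits

### 3.1 An Envelope of Truncated Gaussians

Let $g:\mathcal X^n\to\mathbb R^m$ satisfy $|g(D)-g(D')|\le d_H(D,D')$. Fix a default record $x^\circ$. For $B\subset[n]$, let $D^B$ be $D$ with the records in $B$ replaced by $x^\circ$.

Put $\rho=20/\epsilon$. Choose numbers $\tau_1,\dots,\tau_m\ge1$ and cutoffs $J_1,\dots,J_m\in[m]$. Let $Z$ have independent $N(0,\rho^2\tau_k)$ coordinates and density $\varphi$. For $s\in[m]$, define
$$\langle z,v\rangle_s=\sum_{k>J_s}\frac{z_kv_k}{\rho^2\tau_k},\qquad 
\Psi_{D,s}(z)=\max_{|B|\le\rho s}\big|\langle z,\,g(D)-g(D^B)\rangle_s\big| .$$

**Definition 2.** Set
$$\varphi_D(y)=\varphi(y-g(D))\,\mathbf 1\{\Psi_{D,s}(y-g(D))<3s\text{ for all }s\in[m]\}.$$
The *envelope mechanism* draws $Y$ from the density proportional to
$$F_D(y)=\sup_{D'}e^{-\epsilon d_H(D,D')/2}\varphi_{D'}(y).$$

**Theorem 3 (The Envelope Mechanism).** *Suppose that, for all $s\in[m]$ and all $D$,*

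- *(a) $\sum_{k\le J_s}\log(1+s/\tau_k)\le3s$;*
- *(b) $\tau_k\ge s$ for $k>J_s$;*
- *(c) $\mathrm E\Psi_{D,s}(Z)\le s$.*

*Then the mechanism is well defined and $\epsilon$-DP, and $\mathrm E(Y_k-g_k(D))^2\lesssim\tau_k/\epsilon^2$ for all $k$ and $D$.*

Each value of $s$ accounts for the datasets at distance about $s/\epsilon$. The conditions are imposed separately at each scale, so the theorem allows $\sum_k1/\tau_k$ to be large.

### 3.2 A Lower Bound Beyond Packing

For vectors $v_1,\dots,v_N$ and $\xi\in[0,1]^N$, write $S(\xi)=\sum_j\xi_jv_j$.

**Theorem 4 (Trace Inequality).** *For integers $d,r\ge1$ there are $N\le e^{6d}$ vectors $v_j\in\mathbb B^d$, a point $y_0\in\mathbb R^d$, and a distribution $\pi$ on*
$$\{\xi\in\{0,1\}^N:|S(\xi)-y_0|\le d/r+1/2\}$$
*with the following property. For every nonnegative diagonal matrix $A$ and every $r$-DP mechanism $Y$ on $\{0,1\}^N$,*
$$\operatorname{tr}A\le20r\,(R_\pi+\|A\|),\qquad\text{where }R_\pi^2=\mathrm E_{\xi\sim\pi}\,\mathrm E|Y_\xi-AS(\xi)|^2 .$$

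With one record per bit, the theorem applies only in dimension $d\lesssim\log n$. The next result lets a nonlinear summary store exponentially many bits in few records.

**Theorem 5 (Simulating a Larger Dataset).** *Let $r\ge1$ be an integer, $W\ge1$, $N\le e^{6rW}$, $v_1,\dots,v_N\in\mathbb B^d$ and $y_0\in\mathbb R^d$. There are a finite set $\mathcal X$, an integer $n_0\le re^{c_1W^3}$ with $c_1$ universal, and maps*
$$\iota:\{0,1\}^N\to\mathcal X^{n_0},\qquad g:\mathcal X^{n_0}\to\mathbb R^d$$
*such that:*

1. *flipping one bit of $\xi$ changes $r$ records of $\iota(\xi)$;*
2. *$|g(D)-g(D')|\le107$ for all adjacent $D,D'\in\mathcal X^{n_0}$;*
3. *$g(\iota(\xi))=r(S(\xi)-y_0)$ whenever $|S(\xi)-y_0|\le2W$.*

The difficulty is property 2. One record helps to store many bits, and the sensitivity bound must hold even for datasets that are not valid encodings.

## 4. Minimax Errors for Privacy-Preserving Tasks

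### 4.1 Optimality of the ICLP among Additive Mechanisms

**Theorem 6 (Additive Noise).** *We have $R^{\rm add}\asymp T([m])/m$. The ICLP with covariance proportional to $A$, truncated to $m$ components, has error $\lesssim T([m])/m$ for every admissible summary.*

### 4.2 Protection of the Mean

**Theorem 7 (Means).**
$$R^{\rm mean}\asymp\frac{T([L])+\Lambda}{m}.$$

The lower bound $\Lambda/m$ is a routine sum of packing bounds. The other term comes from Theorem 4, and Theorem 3 shows that there is no further cost.

### 4.3 Protection of General Summaries

Set $k_1=1$ and, as long as $k_i\le m$,
$$k_{i+1}=\lceil2k_i\log(em/k_i)\rceil,\qquad I_i=[k_i,k_{i+1})\cap[m].$$
The windows $I_i$ partition $[m]$. Let $\Gamma=\big(\sum_iT(I_i)^2\big)^{1/2}$.

**Theorem 8 (General Summaries).**
$$\frac\Gamma m\lesssim R^{\rm all}\lesssim\sqrt{\log(e/\epsilon)}\;\frac\Gamma m .$$

### 4.4 Example for Smooth Functions

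The spectrum $a_k=k^{-\gamma}$ describes the Sobolev space of order $\gamma$ on an interval.

**Corollary 9 (How Far the ICLP Can Be Improved).**

1. *For every spectrum, $R^{\rm add}\lesssim\sqrt{\log(em)}\,R^{\rm mean}$.*
2. *For fixed $\epsilon$ and a fixed spectrum, $R^{\rm mean}=O(1/n)$ if and only if $\sum_ka_k<\infty$. In that case the ICLP attains this rate.*
3. *For $a_k=k^{-\gamma}$, with $\epsilon$ and $\gamma$ fixed and $n\to\infty$, the orders are as follows.*

| | $R^{\rm mean}$ | $R^{\rm all}$ | $R^{\rm add}$ |
|---|---|---|---|
| $\gamma>1$ | $1/n$ | $1/n$ | $1/n$ |
| $\gamma=1$ | $\sqrt{\log n}/n$ | $\sqrt{\log n\log\log n}/n$ | $(\log n)/n$ |
| $0<\gamma<1$ | $n^{-\gamma}$ | $n^{-\gamma}$ | $n^{-\gamma}$ |

The critical spectrum is a common one. Up to constants, it belongs to the exponential and Brownian kernels on an interval.

### 4.5 Regularization Parameter Selection

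Lin and Reimherr (2024, Section 4.2) consider records bounded in $\mathbb H$, say $\|X_i\|_{\mathbb H}\le1$. They release $\hat\mu_D=(C^\eta+\psi)^{-1}C^\eta\bar X$, where $C$ has eigenvalues of order $k^{-\beta}$, $\beta>1$ and $\eta>1+1/\beta$. In terms of $M=\psi^{-1/(\eta\beta)}$, their bound on the squared privacy error has order $M^{\beta+2}/m^2$.

**Corollary 10.** *For $1\le M\le m$, the minimax squared error for $\hat\mu_D$ has order $M^2/m^2$, with constants depending on $C$ and $\eta$.*

For a single value of $M$, retuning the ICLP covariance is enough to reach this rate. The envelope mechanism removes the need to know the level in advance.

**Corollary 11 (One Release for All Levels).** *For records in the unit ball of $\mathbb H$, there is an $\epsilon$-DP release $\tilde\mu_D$ such that, for every $D$,*
$$\sum_{k\le M}\mathrm E\langle\tilde\mu_D-\bar X,\phi_k\rangle^2\lesssim M^2/m^2\qquad\text{for all integers }L\le M\le m .$$
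*No $\epsilon$-DP mechanism improves this order for any one such $M$. No additive mechanism achieves it for all of them with a constant independent of $m$.*

## 5. Conclusion

We have determined how far the ICLP can be improved under RKHS sensitivity. It is optimal up to constants among additive mechanisms, and its summability condition is necessary for every mechanism that attains the rate $1/n$. At the boundary of that condition, non-additive mechanisms gain an unbounded factor, whose size depends on whether the summary is linear.

Three limitations remain. The envelope mechanism has large constants and we give no efficient sampler for it. Theorem 8 leaves a factor $\sqrt{\log(e/\epsilon)}$ as $\epsilon\to0$. Finally, its hard summary is built for the purpose, and we do not know whether a regularized risk minimizer can be equally hard.

# Appendix

## A. Proofs for Section 3

We use two standard facts (Boucheron et al., 2013, Section 2.5 and Theorem 5.5). Let $\Psi$ be the largest absolute value of $N$ centered jointly Gaussian variables, each of variance at most $v$. Then
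$$\mathrm E\Psi\le\sqrt{2v\log(2N)},\qquad \mathrm Ee^{t\Psi}\le e^{t\mathrm E\Psi+t^2v/2}\quad(t\ge0).\tag{1}$$

### A.1 Proof of Theorem 3

*Mass.* Let $\|\cdot\|_s$ be the seminorm of $\langle\cdot,\cdot\rangle_s$. By (b), $|v|\le\rho s$ implies $\|v\|_s^2\le s$. Hence (c) and (1) give
$$\mathrm Ee^{2\Psi_{D,s}(Z)}\le e^{4s}.\tag{2}$$
Markov's inequality gives $P(\Psi_{D,s}(Z)\ge3s)\le e^{-2s}$. Each $\varphi_{D'}$ is lower semicontinuous, so $F_D$ is measurable, and
$$\int F_D\ge\int\varphi_D\ge1-\sum_{s\ge1}e^{-2s}\ge\tfrac12 .$$

*Comparison of two datasets.* Fix $D,D'$ and $y$ with $\varphi_{D'}(y)>0$. Let $B$ be the set of positions where the datasets differ. Since $\rho m\ge n$, there is $s\in[m]$ with $\rho(s-1)\le|B|\le\rho s$. Put
$$z=y-g(D),\quad z'=y-g(D'),\quad v=g(D)-g(D^B),\quad v'=g(D')-g(D'^B).$$
We have $D^B=D'^B$, so $z+v=z'+v'$. Expanding the squared seminorm of both sides gives
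$$\tfrac12\big(\|z\|_s^2-\|z'\|_s^2\big)=\langle z',v'\rangle_s-\langle z,v\rangle_s+\tfrac12\big(\|v'\|_s^2-\|v\|_s^2\big)\le\tfrac72s+\Psi_{D,s}(z).\tag{3}$$
The inequality uses $\Psi_{D',s}(z')<3s$.

For the coordinates $k\le J_s$, Cauchy–Schwarz and $|z-z'|\le\rho s$ give
$$\sum_{k\le J_s}\frac{z_k^2}{\rho^2(\tau_k+s)}\le\sum_{k\le J_s}\Big(\frac{z_k'^2}{\rho^2\tau_k}+\frac{(z_k-z_k')^2}{\rho^2s}\Big)\le\sum_{k\le J_s}\frac{z_k'^2}{\rho^2\tau_k}+s.\tag{4}$$

Let $\varphi^{(s)}$ be the Gaussian density obtained from $\varphi$ by raising the variances for $k\le J_s$ to $\rho^2(\tau_k+s)$. By (a), the ratio of the two normalizing constants is at most $e^{3s/2}$. Together with (3) and (4), this yields
$$\varphi_{D'}(y)\le e^{6s+\Psi_{D,s}(z)}\varphi^{(s)}(z).$$

*Summing over scales.* The discount on $D'$ is at most $e^{-10(s-1)}$. Therefore
$$F_D(g(D)+z)\le e^{10}\sum_{s\le m}e^{-4s+\Psi_{D,s}(z)}\varphi^{(s)}(z).$$
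The function $\Psi_{D,s}$ depends only on the coordinates $k>J_s$, so (2) also holds under $\varphi^{(s)}$. By Cauchy–Schwarz, $\int F_D<\infty$ and
$$\int z_k^2F_D(g(D)+z)\,dz\le\sqrt3\,e^{10}\rho^2\sum_{s\ge1}e^{-2s}(\tau_k+s)\lesssim\rho^2\tau_k .$$
Dividing by $\int F_D\ge1/2$ proves the error bound.

*Privacy.* For adjacent datasets, the triangle inequality gives $e^{-\epsilon/2}F_{D'}\le F_D\le e^{\epsilon/2}F_{D'}$. The same bounds hold for the integrals, so the normalized densities differ by a factor of at most $e^\epsilon$. ∎

### A.2 Proof of Theorem 4

**Lemma 12 (Dilation).** *Let $p$ be a probability density on $\mathbb R^d$ with $\int|z|^2p\le R^2$, and let $H$ be a nonnegative diagonal matrix. Suppose that $p'\ge0$ is measurable and $p'(z+Hh)\ge p(z)$ for all $z$ and all $h\in\mathbb B^d$. Then*
$$\det\big(I+H/(2R)\big)\le2\int p' .$$

*Proof.* Change variables by $z\mapsto z+Hz/(2R)$ and take $h=z/(2R)$. This gives
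$$\int p'\ge\det\Big(I+\frac H{2R}\Big)\int_{|z|\le2R}p(z)\,dz .$$
The last integral is at least $3/4$ by Markov's inequality. ∎

*The vectors.* Let $\mathcal L=(2\sqrt d)^{-1}\mathbb Z^d$ and $Q=[0,(2\sqrt d)^{-1})^d$. The cube $Q$ has diameter $1/2$. Put $V=\mathcal L\cap\mathbb B^d$ and $M=|V|$.

The cubes $v+Q$ with $v\in V$ are disjoint and lie in $\frac32\mathbb B^d$. Since $\operatorname{vol}\mathbb B^d\le(2\pi e/d)^{d/2}$, we get $M\le13^d$. List each element of $V$ exactly $M$ times, so that $N=M^2\le e^{6d}$.

*A nearly translation-invariant family.* Let
$$\Omega=\{0,\dots,M-1\}^V\times Q\ \subset\ \Omega'=\{0,\dots,M\}^V\times Q,$$
and let $\mu$ be counting measure times Lebesgue measure. Then $\mu(\Omega')\le e\,\mu(\Omega)$.

For $\omega=(t,w)$, let $\xi(\omega)$ select the first $t_v$ copies of each $v\in V$. Put
$$x(\omega)=\sum_vt_vv+w=S(\xi(\omega))+w .$$

Fix $h$ with $|h|\le1/2$. For $w\in Q$, write $w-h=v+w'$ uniquely with $v\in\mathcal L$ and $w'\in Q$. Then $|v|\le1$, so $v\in V$. Define $\Theta_h(t,w)$ by increasing $t_v$ by one and replacing $w$ by $w'$.

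The map $w\mapsto w'$ is a translation of the torus $\mathbb R^d/\mathcal L$. Hence $\Theta_h:\Omega\to\Omega'$ is injective and preserves $\mu$. It flips one bit of $\xi$ and satisfies $x(\Theta_h\omega)=x(\omega)-h$.

*Localization.* For $y\in\mathbb R^d$, let
$$\Omega_y=\{\omega\in\Omega:|x(\omega)-y|\le d/r\},\qquad\Omega_y'=\{\omega\in\Omega':|x(\omega)-y|\le d/r+\tfrac12\}.$$
Then $\Theta_h\Omega_y\subset\Omega_y'$. By Fubini's theorem,
$$\int\mu(\Omega'_y)\,dy\le e\Big(1+\frac r{2d}\Big)^d\int\mu(\Omega_y)\,dy .$$
So some $y_0$ has $\mu(\Omega_{y_0})>0$ and $\mu(\Omega'_{y_0})\le e^{1+r/2}\mu(\Omega_{y_0})$. Let $\pi$ be the law of $\xi(\omega)$ for $\omega$ uniform on $\Omega_{y_0}$. It has the required support.

*The inequality.* We may assume $A\ne0$ and $R_\pi<\infty$. Add to $Y_\xi$ independent spherical Gaussian noise with root mean square norm $\|A\|/2$. The result has a continuous density $p_\xi$, and $p_\xi\le e^rp_{\xi'}$ everywhere when $\xi,\xi'$ differ in one bit. Define
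$$p(z)=\frac1{\mu(\Omega_{y_0})}\int_{\Omega_{y_0}}p_{\xi(\omega)}(z+Ax(\omega))\,d\mu,\qquad 
p'(z)=\frac{e^r}{\mu(\Omega_{y_0})}\int_{\Omega'_{y_0}}p_{\xi(\omega)}(z+Ax(\omega))\,d\mu .$$

Since $|w|\le1/2$, the density $p$ has second moment at most $R^2$, where $R=R_\pi+\|A\|$. Restricting the second integral to $\Theta_h\Omega_{y_0}$ shows that $p'(z+Ah)\ge p(z)$ for $|h|\le1/2$. Lemma 12 with $H=A/2$ gives
$$\det\big(I+A/(4R)\big)\le2e^{1+3r/2}\le e^{4r}.$$
Finally, $\log(1+u)\ge u/(1+u)$ yields $\operatorname{tr}A\le4r(4R+\|A\|)\le20r(R_\pi+\|A\|)$. ∎

### A.3 Proof of Theorem 5

*The design.* Put $\kappa=\lceil30W\rceil$, $\delta=\kappa^{-2}$ and $q=\lceil\kappa^2e^{1+6W\kappa^2}\rceil$. Let $\ell=\lfloor\delta r\rfloor+1$. A uniform word in $[q]^r$ agrees with a fixed word in more than $\delta r$ places with probability at most
$$\binom r\ell q^{-\ell}\le\Big(\frac e{\delta q}\Big)^{\delta r}\le e^{-6rW}.$$
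We can therefore choose greedily $N$ words that pairwise agree in at most $\delta r$ places.

Their graphs are sets $B_1,\dots,B_N\subset[r]\times[q]$ with $|B_j|=r$ and $|B_j\cap B_l|\le\delta r$ for $j\ne l$. Index the records by $[r]\times[q]$, so that $n_0=rq\le re^{c_1W^3}$.

*The encoding.* Let $\mathcal X=\{0,1\}^N$, and write $D_{ij}$ for bit $j$ of record $i$. Define $\iota(\xi)_{ij}=\xi_j\mathbf 1\{i\in B_j\}$. Property 1 holds.

Let $r_0=\lfloor2rW\rfloor\ge rW$. Let $\mathcal N$ be the set of datasets within distance $r_0$ of the image of $\iota$. We construct a decoder $\hat\xi:\mathcal X^{n_0}\to[0,1]^N$ such that
$$\hat\xi(\iota(\xi))=\xi,\qquad\|\hat\xi(D)-\hat\xi(D')\|_1\le105/r\quad\text{for adjacent }D,D'\in\mathcal N.\tag{5}$$

*The decoder.* Let $\theta_j=r^{-1}\sum_{i\in B_j}D_{ij}$ be the vote for bit $j$. If $\delta r<1$, the sets $B_j$ are disjoint and $\hat\xi=\theta$ satisfies (5). So assume $r\ge\kappa^2\ge900$.

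Choose two functions from $[0,1]$ to $[0,1]$:

- $\alpha$ is $10$-Lipschitz, vanishes outside $(0.1,0.9)$, and equals one on $[0.2,0.8]$;
- $\sigma$ is $5$-Lipschitz, vanishes on $[0,0.4]$, and equals one on $[0.6,1]$.

Define
$$\alpha_j=\alpha(\theta_j),\qquad w_{ij}=\Big(1-\sum_{l\ne j:\ i\in B_l}\alpha_l\Big)_+,\qquad\tilde\theta_j=\frac1r\sum_{i\in B_j}w_{ij}D_{ij},\qquad\hat\xi_j=\sigma(\tilde\theta_j).$$
In words, a record loses its vote on one bit when it also stores another bit whose vote is divided. On a valid encoding all $\alpha_j$ vanish, so $\hat\xi(\iota(\xi))=\xi$.

*Few votes are divided.* Let $D\in\mathcal N$ differ from an encoding on a set $U$ with $|U|\le2rW$. If $\alpha_j>0$, then $|B_j\cap U|>r/10$. If there were $\kappa$ such indices, Bonferroni's inequality would give
$$|U|>\frac{\kappa r}{10}-\binom\kappa2\delta r\ge3rW-\frac r2>2rW .$$
Hence fewer than $\kappa$ of the $\alpha_j$ are positive. It follows that
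$$0\le\theta_j-\tilde\theta_j\le\frac1r\sum_{l\ne j}\alpha_l|B_l\cap B_j|\le\kappa\delta\le\frac1{30}.\tag{6}$$

*Sensitivity of the decoder.* Let $D,D'\in\mathcal N$ differ only in record $i_0$. Primes denote quantities computed from $D'$. Let $\mathcal J=\{j:\hat\xi_j\ne\hat\xi'_j\}$.

For $j\in\mathcal J$, one of $\tilde\theta_j,\tilde\theta'_j$ exceeds $0.4$ and one is below $0.6$. By (6) and $|\theta_j-\theta_j'|\le1/r$, we get $\theta_j\in[0.3,0.7]$. Thus $\alpha_j=1$ for all $j\in\mathcal J$, and $|\mathcal J|<\kappa$.

The definition of $\tilde\theta_j$ and the intersection bound give
$$|\tilde\theta_j-\tilde\theta_j'|\le\frac{w_{i_0j}\mathbf 1\{i_0\in B_j\}}r+\delta\sum_l|\alpha_l-\alpha_l'| .$$
If $i_0$ lies in $B_j$ for two or more $j\in\mathcal J$, all the corresponding weights $w_{i_0j}$ vanish. So the first terms sum over $\mathcal J$ to at most $1/r$.

The sum over $l$ has fewer than $2\kappa$ nonzero terms, each at most $10/r$. So the second terms sum over $\mathcal J$ to at most $20\kappa^2\delta/r=20/r$. As $\sigma$ is $5$-Lipschitz, (5) follows.

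*The summary.* Let $\Pi$ be the Euclidean projection onto $2W\mathbb B^d$. Set
$$\chi(D)=\Big(1-\frac{\min_\xi d_H(D,\iota(\xi))}{r_0}\Big)_+,\qquad g(D)=r\,\chi(D)\,\Pi\big(S(\hat\xi(D))-y_0\big).$$
Property 3 is immediate. For adjacent $D,D'$, either $\chi$ vanishes at both or both lie in $\mathcal N$. In the latter case, (5) gives
$$|g(D)-g(D')|\le r\cdot\frac{105}r+r\cdot\frac{2W}{r_0}\le107 .$$
This proves property 2. ∎

## B. Proofs for Section 4

### B.1 Two Reductions and a Packing Bound

*Upper bounds.* For an admissible $f$, let $D^\circ=(x^\circ,\dots,x^\circ)$, with $x^\circ=0$ in the case of the mean. Put
$$g_k(D)=\frac n{2a_k}\langle f_D-f_{D^\circ},\phi_k\rangle,\qquad k\le m.$$
Then $|g(D)-g(D')|\le d_H(D,D')$. Given a private estimate $Y$ of $g(D)$, release
$$\tilde f_D=f_{D^\circ}+\frac2n\sum_{k\le m}a_kY_k\phi_k .$$
Since $\|f_D-f_{D^\circ}\|_K\le2$, the omitted coordinates contribute at most $4a_{m+1}^2\le8\Lambda^2/m^2$ to the squared error. Consequently, if $\mathrm E(Y_k-g_k(D))^2\lesssim\tau_k/\epsilon^2$ for all $k$, then
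$$m^2\,\mathrm E\|\tilde f_D-f_D\|_{\mathbb H}^2\lesssim\sum_{k\le m}a_k^2\tau_k+\Lambda^2.\tag{7}$$

*Lower bounds.* For $R^{\rm mean}$ and $R^{\rm all}$, it suffices to treat $\epsilon=1$ and $n=m$. To see this, let $b=\lfloor1/\epsilon\rfloor$, so that $n/4\le bm\le n$. Repeat a dataset of size $m$ exactly $b$ times and pad it with default records. This turns an $\epsilon$-DP mechanism into a $1$-DP mechanism, and it multiplies the mean by $bm/n$.

For an admissible $f^0$ on $\mathcal X^m$, use the summary $\frac mn\sum_{l\le b}f^0_{D^{(l)}}$, where $D^{(l)}$ is the $l$-th batch of $m$ records. It is admissible on $\mathcal X^n$ and equals $(bm/n)f^0$ on repeated datasets.

**Lemma 13 (Packing).** *We have $\Lambda\lesssim mR^{\rm mean}$.*

*Proof.* Take $\epsilon=1$ and $n=m$. For each $d=1,2,4,\dots$ with $2d-1\le m$, choose a $1/6$-separated set of at least $6^d$ points in the unit ball of $\operatorname{span}(\phi_d,\dots,\phi_{2d-1})$. Draw $u_d$ uniformly from this set, independently for different $d$. Set records $d,\dots,2d-1$ equal to $Au_d$, and set any remaining records to zero.

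Condition on all the draws except $u_d$. The remaining datasets differ in at most $d$ records. By group privacy, any rule identifies $u_d$ from the output with probability at most $e^d/6^d\le1/2$.

The possible values of this block of $\bar X$ are $da_{2d-1}/(6m)$-separated. The mean squared error in the block is therefore at least $d^2a_{2d-1}^2/(288m^2)$. Sum over the orthogonal blocks, and use
$$\sum_{k=2d-1}^{4d-2}ka_k^2\le8d^2a_{2d-1}^2 .$$
These ranges of $k$ cover $[m]$, which proves the lemma. ∎

The proof also applies when some $a_k$ vanish.

### B.2 Proof of Theorem 6

*Upper bound.* Let $T=T([m])$ and $\tau_k=T/a_k$. Add to $g_k(D)$ independent Laplace variables of scale $\sqrt{\tau_k}/\epsilon$. The privacy loss from a shift $h$ with $|h|\le1$ is at most
$$\epsilon\sum_k|h_k|/\sqrt{\tau_k}\le\epsilon\Big(\sum_k1/\tau_k\Big)^{1/2}=\epsilon .$$
The resulting noise in $\mathbb H$ is an ICLP with variances proportional to $a_k$. We have $\sum_ka_k^2\tau_k=T^2$. Also $\Lambda\le T$, because $ka_k\le T$. Now apply (7).

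*Lower bound.* Let $\hat f_D+Z$ be additive and $\epsilon$-DP, with error less than $R$. After centering $Z$, we have $\|\hat f_D-\bar X\|_{\mathbb H}\le R$ and $\mathrm E\|Z\|_{\mathbb H}^2<R^2$.

Let $d$ be the number of $k\le m$ with $a_k\ge2R$. The other indices contribute at most $2mR$ to $T$, so we may assume $d\ge1$. Project onto the first $d$ coordinates, and write $A_d$ for the restriction of $A$.

Add a small independent Gaussian vector to $Z$. It then has a continuous density $p$ with second moment at most $R^2$. If $Z$ was log-concave, so is $p$.

Privacy gives $p(z+h)\ge e^{-\epsilon}p(z)$ for every projected difference $h=\hat f_D-\hat f_{D'}$ of adjacent datasets. The inequality extends to the closed convex hull $U$ of these differences. In the log-concave case this follows from concavity of $\log p$. In the affine case the differences already form a convex set.

Let $\mathcal E=A_d\mathbb B^d$. Comparing the datasets $(x,\dots,x)$ and $(-x,\dots,-x)$ for $x\in\mathcal E$ gives
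$$2\mathcal E\subset nU+2R\,\mathbb B^d\subset nU+\mathcal E .$$
Subtracting support functions gives $\mathcal E\subset nU$.

With $r=\lceil1/\epsilon\rceil$, we obtain $p(z+rA_dh/n)\ge e^{-2}p(z)$ for all $h\in\mathbb B^d$. Apply Lemma 12 with $p'=e^2p$ and $H=rA_d/n$. Since $\det(I+H/(2R))\ge\operatorname{tr}H/(2R)$, we get $\operatorname{tr}A_d\le4e^2n\epsilon R$. Hence $T\lesssim mR$. ∎

### B.3 Proof of Theorem 7

*Upper bound.* Apply Theorem 3 with
$$\tau_k=8k+\mathbf 1\{k\le L\}\,T([L])/a_k,\qquad J_s=\max(s,L).$$
Condition (b) is clear. Condition (a) follows from
$$\sum_{k\le s}\log(1+s/k)=\log\binom{2s}s\le2s,\qquad\sum_{s<k\le J_s}\frac s{\tau_k}\le s.\tag{8}$$

For (c), put $t=\sqrt{2\log(em)}$. For $k>J_s$ we have $\tau_k\ge4t^2$. By linearity of the mean,
$$\langle Z,g(D)-g(D^B)\rangle_s=\sum_{i\in B}\zeta_i,$$
where each $\zeta_i$ is a centered Gaussian variable with standard deviation at most $v=1/(2\rho t)$.

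A standard normal variable $G$ satisfies $\mathrm E(|G|-t)_+\le e^{-t^2/2}$ for $t\ge1$. Using also $n\le\rho m$, we find
$$\mathrm E\Psi_{D,s}(Z)\le\rho s\,vt+\sum_{i\le n}\mathrm E(|\zeta_i|-vt)_+\le\frac s2+\frac{nv}{em}\le s .$$
Finally, $\sum_ka_k^2\tau_k=8\Lambda^2+T([L])^2$, and (7) gives the upper bound.

*Lower bound.* Take $\epsilon=1$ and $n=m$. By Lemma 13, it remains to bound $T([L])$. Let $d=\lfloor(\log m)/6\rfloor$. If $d=0$, then $T([L])\le7a_1\le7\Lambda$.

Otherwise, apply Theorem 4 with $r=1$. Since $N\le m$, we can use the records $\xi_jA_dv_j$, padded with zeros. Their mean is $A_dS(\xi)/m$, so
$$T([d])\le20(mR^{\rm mean}+a_1)\lesssim mR^{\rm mean}.$$
As $L\le13d$ and the $a_k$ are nonincreasing, $T([L])\le13\,T([d])$. ∎

### B.4 Proof of Theorem 8

Put $I_0=\emptyset$. Since $k_{i+1}\ge2k_i$,
$$(k/2,k]\cap\mathbb Z\subset I_{i-1}\cup I_i\qquad\text{for }k\in I_i.\tag{9}$$
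Thus $ka_k\le2(T(I_{i-1})+T(I_i))$ for $k\in I_i$. Multiplying by $a_k$ and summing gives $\Lambda\le2\Gamma$.

*Upper bound.* Let $\nu=2+\log_2(4\rho)$. Apply Theorem 3 with
$$\tau_k=k+\nu\,T(I_i)/a_k\quad(k\in I_i),\qquad J_s=\min\{m,\lfloor4\rho s\log(em/s)\rfloor\}.$$
Condition (b) holds because $J_s\ge s$.

For (a), let $s\in I_i$. The function $x\log(em/x)$ increases on $[1,m]$. Hence $k_{i+2+l}\ge2^{l+1}s\log(em/s)$ for every $l\ge0$ for which the left side is defined. So $(s,J_s]$ meets at most $\nu$ windows. Each window contributes at most $1/\nu$ to $\sum_k1/\tau_k$, and (8) holds again.

For (c), we may assume $J_s<m$. Since $n\le\rho m$, there are at most $(em/s)^{\rho s}$ subsets of $[n]$ of size at most $\rho s$. Each Gaussian variable in $\Psi_{D,s}(Z)$ has variance at most
$$\frac{s^2}{\min_{k>J_s}\tau_k}\le\frac{s^2}{4\rho s\log(em/s)} .$$
The first bound in (1) now gives $\mathrm E\Psi_{D,s}(Z)\le s$.

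We have $\sum_ka_k^2\tau_k=\Lambda^2+\nu\Gamma^2$ and $\nu\lesssim\log(e/\epsilon)$. So (7) gives the upper bound.

*Lower bound: allocating records.* Take $\epsilon=1$ and $n=m$. Consider the windows with $k_i\le c_0m$, where $c_0>0$ is a universal constant chosen below.

Put $W_i=(k_{i+1}/k_i)^{1/4}$, so that $1\le W_i^4\le3\log(em/k_i)$. Split $I_i$ at $k_iW_i$, $k_iW_i^2$ and $k_iW_i^3$. One of the four parts, $I_i'$, has $T(I_i')\ge T(I_i)/4$. Let $r_i=\min I_i'$ and $d_i=|I_i'|\le r_iW_i$.

Apply Theorem 4 with $(d_i,r_i)$ to obtain vectors, a center and a prior $\pi_i$. Apply Theorem 5 to these vectors and this center with $(r_i,W_i)$. We obtain maps $\iota_i$ and $g_i$ on $n_i$ records, where
$$n_i\le k_iW_i^4\exp(c_1W_i^3)\lesssim k_i\sqrt{m/k_i}.$$
The last step holds because $W_i^3\le(3\log(em/k_i))^{3/4}$. The $k_i$ grow at least geometrically, so $\sum_in_i\lesssim\sqrt{c_0}\,m$. Choose $c_0$ so that $\sum_in_i\le m$.

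*Lower bound: the hard summary.* Assign disjoint groups of $n_i$ records to these windows. Take the product of their alphabets as the record space, and let $g_i$ read component $i$ of the records in group $i$. Regard $g_i$ as taking values in $\operatorname{span}\{\phi_k:k\in I_i'\}$. By property 2 of Theorem 5,
$$f_D=\frac2{107m}\sum_iAg_i(D)$$
is admissible.

Consider a $1$-DP mechanism for $f$ with error $R$. Fill group $i$ with $\iota_i(\xi^{(i)})$, where the $\xi^{(i)}\sim\pi_i$ are independent. Let $R_i$ be the root mean squared error on the coordinates $I_i'$ under this prior. Then $\sum_iR_i^2\le R^2$.

After averaging over the other groups, the output is an $r_i$-DP function of $\xi^{(i)}$, by property 1. Since $d_i/r_i+1/2\le2W_i$, property 3 applies on the support of $\pi_i$. Rescaling and translating the output therefore estimates $AS(\xi^{(i)})$ with root mean squared error $107mR_i/(2r_i)$. Theorem 4 gives
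$$T(I_i)\le4T(I_i')\lesssim mR_i+r_ia_{r_i}.$$

*Lower bound: summing over windows.* We have $r^2a_r^2\le4\sum_{r/2<k\le r}ka_k^2$. With (9), this gives $\sum_ir_i^2a_{r_i}^2\le8\Lambda^2$. By Cauchy–Schwarz, the windows with $k_i>c_0m$ have total weight at most
$$\sum_{c_0m<k\le m}a_k\le\Lambda/\sqrt{c_0}.$$
Hence $\Gamma\lesssim mR+\Lambda$. Take the infimum over mechanisms and use $\Lambda\lesssim mR^{\rm mean}\le mR^{\rm all}$ from Lemma 13. This proves $\Gamma\lesssim mR^{\rm all}$. ∎

### B.5 Proofs of Corollaries 9–11

*Corollary 9.* Cauchy–Schwarz gives $T([m])\le\sqrt{\log(em)}\,\Lambda$, which proves part 1. Part 2 follows from $T([L])\lesssim mR^{\rm mean}\lesssim T([m])$, since $L\to\infty$.

In part 3, if $\gamma\ne1$ then $\Lambda$ and $T([m])$ have the same order. This order is $1$ for $\gamma>1$ and $m^{1-\gamma}$ for $\gamma<1$.

If $\gamma=1$, then $T([m])\asymp\log m$, $T([L])\asymp\log\log m$ and $\Lambda\asymp\sqrt{\log m}$. Every window has $T(I_i)\lesssim\log\log m$. The windows with $k_i\le\sqrt m$ have $T(I_i)\gtrsim\log\log m$, and their total weight is $\gtrsim\log m$. Hence $\Gamma^2\asymp\log m\log\log m$. ∎

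*Corollary 10.* Let $\lambda_k$ be the eigenvalues of $C$. The summary $\hat\mu_D$ is the mean for the spectrum $a_k=\lambda_k^\eta/(\lambda_k^\eta+\psi)$, which has order $\min\{1,(M/k)^{\eta\beta}\}$. Since $\eta\beta>1$, both $\Lambda$ and $T([m])$ have order $M$. Apply Theorem 6 and Lemma 13. ∎

*Corollary 11.* The mechanism of Appendix B.3 with $a_k\equiv1$ has $\tau_k\le8k+L$. Summing over $k\le M$ gives the upper bound. Lemma 13 with $a_k=\mathbf 1\{k\le M\}$ gives the lower bound for each $M$.

Suppose an additive mechanism met all these bounds with a fixed constant. Multiply its $k$-th coordinate by $a_k=1/\max(k,L)$ and discard the coordinates beyond $m$. This gives an additive mechanism for the mean with this spectrum. Summing over dyadic blocks shows that its error is $O(\sqrt{\log m}/m)$. For large $m$ this contradicts Theorem 6, because $T([m])\asymp\log m$. ∎
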